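# Extinction Risk in Dynamic Conservation Planning: A Square-Root Law under Positive Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a reserve is assembled over time, from patches of land whose future availability is unknown. Opportunistic selection is known to achieve half the persistence probability of a clairvoyant planner. This guarantee permits an extinction risk of one half even when the clairvoyant's risk $\delta$ is negligible. We ask whether a species that is safe with foresight can be made safe without it. For a single species, with no colonization between patches and positively dependent local extinctions, we prove that the exact opportunistic policy has risk $O\big(2^{-\sqrt{2\log_2(1/\delta)}}\big)$. In the worst case, no deterministic policy improves this by more than a constant factor, and randomization can at most double the exponent. Under the same ecological assumptions, we give an efficient policy for $k$ species, provided no patch costs more than a $1/k$ fraction of its round's budget. Each species $i$ then has risk at most $2\exp\big(-\sqrt{\ln(1/\delta_i)/(20k)}\big)$, where $\delta_i$ is its own clairvoyant risk.

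## 1 Introduction

Conservation agencies must commit funds before they know which land will later be offered. Golovin et al. [2011] formalized this task as *dynamic reserve design*. Assuming no colonization between patches, they proved that the opportunistic policy, which makes the best affordable selection in each round, obtains at least half the persistence probability of a clairvoyant planner.

The usual aim, however, is to make extinction unlikely. If the clairvoyant attains extinction risk $\delta$, their theorem bounds the opportunistic risk by $(1+\delta)/2$, which stays above $1/2$ however small $\delta$ is. We therefore ask: *how small an extinction risk can be guaranteed without foresight, as a function of the risk attainable with it?*

Diminishing returns alone yield no bound that vanishes with $\delta$ (§4.2). But the population models that motivated the problem have more structure: a harsh winter tends to harm all patches together. Such dependence makes a reserve riskier, yet we show that it also limits the advantage of foresight. Throughout, $\log$ has base 2, and
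$$\varphi(\delta)=2^{-\sqrt{2\log(1/\delta)}},\qquad \varphi(0)=0 .$$
For one species, with isolated patches and positively dependent local extinctions, we prove that the best deterministic worst-case risk is $\Theta(\varphi(\delta))$, and that the exact opportunistic policy attains it. The constants do not depend on the number of rounds or patches. Thus the risk vanishes with $\delta$, but in the worst case more slowly than any power of $\delta$, even for randomized policies.

We also obtain a square-root exponent with an efficient policy that protects $k$ species at once, provided each patch costs at most a $1/k$ fraction of its round's budget.

## 2 Problem Statement

### 2.1 Modeling Extinction Risk

We use the model of Golovin et al. [2011]. There is a finite set $\mathcal P$ of disjoint patches, each consisting of parcels and having a cost $c(P)>0$. Parcel occupancies evolve up to a fixed horizon, driven by random environmental conditions. Given the current occupancies and environment, parcels are updated independently.

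As in their Condition (4), we assume throughout that there is no colonization between patches. We may therefore simulate all patches on one probability space, as though each were protected. For a given species, let $F_P$ be the event that patch $P$ is empty at the horizon. The *extinction risk* of a reserve $\mathcal R\subseteq\mathcal P$ is
$$\rho(\mathcal R)=\mathbb P[F(\mathcal R)],\qquad F(\mathcal R)=\bigcap_{P\in\mathcal R}F_P ,$$
with $\rho(\emptyset)=1$. We call local extinctions *positively dependent* if
$$\rho(\mathcal A\cup\mathcal B)\ \ge\ \rho(\mathcal A)\,\rho(\mathcal B)\qquad\text{for all }\mathcal A,\mathcal B\subseteq\mathcal P. \tag{1}$$

### 2.2 The Dynamic Risk Minimization Problem

In round $t=1,\dots,T$, a set $\mathcal P_t$ of patches and a budget $b_t$ are revealed. A policy selects a subset of $\mathcal P_t$ of cost at most $b_t$, and unspent budget is lost. Policies know the population model and the past, but not future offers or budgets. We write $\mathcal R_t$ for the reserve after round $t$, with $\mathcal R_0=\emptyset$.

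A clairvoyant planner sees all rounds in advance and makes feasible selections $\mathcal O_1,\dots,\mathcal O_T$ minimizing
$$\delta=\rho(\mathcal O_1\cup\dots\cup\mathcal O_T).$$
We may take the $\mathcal O_t$ to be disjoint. Our goal is to bound $\rho(\mathcal R_T)$ in terms of $\delta$ alone.

## 3 Optimization Algorithms

### 3.1 Problem Structure

A random vector is *associated* if any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance. Independent variables are associated, and so is the concatenation of independent associated vectors (Esary, Proschan, and Walkup 1967). Call the model of a species *monotone* if:

1. the initial occupancies and the environmental variables of all years are jointly associated;
2. the probability that a parcel of a protected patch is occupied next year is a nondecreasing function of the current environment and of the species' current occupancies in that patch.

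**Proposition 1.** *Every monotone model satisfies Condition (1).*

*Proof.* Draw an independent uniform variable $U\in[0,1]$ for each parcel and year. Declare the parcel occupied if $U$ is at least one minus its occupation probability. By induction on the year, every occupancy is a nondecreasing function of the initial state, the environment and the uniforms. These variables are jointly associated. The indicators of $F(\mathcal A)$ and $F(\mathcal B)$ are both nonincreasing in them, and so have nonnegative covariance. ∎

Gaussian vectors with nonnegative covariances are associated (Pitt 1982). Proposition 1 therefore applies when the initial occupancy is known, survival and colonization increase with effective habitat area and occupancy, and that area is perturbed by a nonnegatively correlated Gaussian process. For fixed parameter values, this is the kind of model outlined in the case study of Golovin et al. Averaging over uncertain parameters need not preserve (1).

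Condition (1) says only that $-\log\rho$ is subadditive. This function need not be submodular, so the classical analysis of greedy selection does not apply to it.

### 3.2 Opportunistic Selection for One Species

In round $t$, the *opportunistic policy* selects a feasible $\mathcal S\subseteq\mathcal P_t$ minimizing $\rho(\mathcal R_{t-1}\cup\mathcal S)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for a single species satisfying (1) and all sequences of offers and budgets, the opportunistic policy achieves*
$$\rho(\mathcal R_T)\le C\,\varphi(\delta).$$

Suppose the policy ends with risk $2^{-K}$. The idea is to divide the clairvoyant's rounds into about $K$ groups, which fail with probabilities roughly $2^{-K},2^{-K+1},\dots,1$. Condition (1) then forces $\delta$ to be at least about $2^{-K^2/2}$. The following lemma makes this precise. It holds for arbitrary events.

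**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $D_0\supseteq\dots\supseteq D_T$ be events with $\mathbb P[D_T]=2^{-K}>0$, and let $F_1,\dots,F_T$ be events with $\mathbb P[F_t\cap D_{t-1}]\ge\mathbb P[D_t]$ for all $t$. Then $\{1,\dots,T\}$ can be partitioned into groups $J$ so that*
$$\sum_J\log\frac1{\mathbb P\big[\bigcap_{t\in J}F_t\big]}\ \le\ \frac{(K+C_0)^2}{2}.$$

*Proof.* We assign the rounds to groups in reverse order, $t=T,\dots,1$. Each group $J$ carries a *witness*, an event of positive probability contained in $\bigcap_{s\in J}F_s$. Just before round $t$ is assigned, the witnesses will be pairwise disjoint subsets of $D_t$. At that moment, let

- $d=\mathbb P[D_t]$ and $g=\mathbb P[D_{t-1}]-d$;
- $x$ be the probability of the witness of the most recently created group, or $0$ if there is none;
- $y$ be the total probability of the other witnesses, and $m=x+y\le d$;
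- $z\le m$ be the probability of the part of $F_t$ that lies in the witnesses.

The hypothesis gives $\mathbb P[D_{t-1}\setminus F_t]\le g$. Hence
$$g\ge m-z. \tag{2}$$

We use two moves. Primes denote values after a move, so $d'=d+g$.

- **Open.** Create the group $\{t\}$. Its witness is $F_t\cap D_{t-1}$ with all existing witnesses removed. Then $x'\ge d-z$ and $y'=m$. The *charge* of this move is $\log(1/x')$.
- **Merge.** If $z>0$, some witness has at least a fraction $z/m$ of its probability inside $F_t$. Add $t$ to its group and intersect the witness with $F_t$. The charge is the logarithm of the factor by which its probability shrinks, which is at most $\log(m/z)$.

Both moves leave disjoint witnesses inside $D_{t-1}$. We will open only when $z\le d/2$, so all witnesses have positive probability. The total charge equals $\sum_W\log(1/\mathbb P[W])$ over the final witnesses, and so it bounds the sum in the lemma.

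**The potential.** Let $h$ be the binary entropy, and put
$$E(x,y)=(x+y)\,h\Big(\frac{x}{x+y}\Big)=x\log\Big(1+\frac yx\Big)+y\log\Big(1+\frac xy\Big),$$
with $E=0$ when $xy=0$. This function is symmetric, and satisfies $E(x,y)\le x+y$ and $E(x,x)=2x$. Since $\partial_xE=\log(1+y/x)$ lies in $[0,\,y/(x\ln2)]$, it is nondecreasing in each argument, and
$$E(x,y)-E(px,y)\le y\log(1/p)\qquad(0<p\le1). \tag{3}$$
For a sufficiently large absolute constant $B\ge 2^{45}$, define
$$u=d+m+\frac{E(x,y)}{16},\qquad a=\log\frac8u,\qquad \Psi=\frac{a^2}2+Ba .$$
At all times $2m\le u\le3d\le3$, so $a>1$. Consequently, for $1\le\lambda\le2$,
$$u'\ge\lambda u\quad\Longrightarrow\quad\Psi-\Psi'\ge(\log\lambda)\big(a+B-\tfrac12\big). \tag{4}$$
We claim that in every round some move satisfies
$$\text{charge}\ \le\ \Psi-\Psi'+B\log(d'/d). \tag{5}$$

Put $\varepsilon=2^{-10}$, $\theta=2^{-35}$ and $\gamma=\min\{\varepsilon,1/a\}$. Opening satisfies (5) whenever
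$$z\le d/2\qquad\text{and}\qquad u'\ge2(1-\gamma)u. \tag{6}$$
Indeed, its charge is then at most $\log(2/d)\le\log(6/u)\le a$. On the other hand, (4) and $\log(1-\gamma)\ge-2\gamma$ give
$$\Psi-\Psi'\ge(1-2\gamma)\big(a+B-\tfrac12\big)\ge a-2+\tfrac12\big(B-\tfrac12\big)\ge a .$$
Moreover, by (2), opening gives $d'+m'\ge2(d+m-z)$. Therefore it gives
$$u'-2u\ \ge\ \frac{E(d-z,m)-2E(x,y)}{16}-2z. \tag{7}$$

**Case 1: $m\le\theta d$.** We open. Here $z\le m\le d/2$. If $m=0$, the right side of (7) is zero. Otherwise $E(d-z,m)\ge m\log\frac d{2m}\ge34m$, so the right side is at least $(34m-2m)/16-2m=0$. Thus (6) holds.

**Case 2: $m>\theta d$ and $z\ge\varepsilon m$.** We merge. Let $p=z/m\in[\varepsilon,1]$. Since $u$ is symmetric in $x$ and $y$, we may assume that the affected witness is counted in $x$. Then $x'\ge px$ and $y'=y$. By (2) and (3),
$$u'-u\ \ge\ (1-p)m-(1-p)x-\frac y{16}\log\frac1p\ =\ y\Big(1-p+\frac{\log p}{16}\Big).$$
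The last factor is concave in $p$ and nonnegative at $p=\varepsilon$ and $p=1$. Hence $u'\ge u$ and $\Psi'\le\Psi$. By (2) and Bernoulli's inequality, the charge is at most
$$\log\Big(1+\frac gz\Big)\le\log\Big(1+2^{45}\frac gd\Big)\le2^{45}\log\frac{d'}d .$$
This proves (5).

**Case 3: $m>\theta d$, $z<\varepsilon m$, and either $\min\{x,y\}\le m/8$ or $z\le m/a$.** We open. Again $z\le d/2$. Since $E(d-z,m)\ge E(m-z,m-z)=2(m-z)$, inequality (7) gives
$$u'-2u\ \ge\ \frac{m-E(x,y)}8-3z .$$
If $\min\{x,y\}\le m/8$, then $E(x,y)\le m\,h(1/8)<3m/4$, and the right side is at least $m/32-3\varepsilon m>0$. If $z\le m/a$, then $z\le\gamma m\le\gamma u/2$, and the right side is at least $-2\gamma u$. Either way (6) holds.

**Case 4: $m>\theta d$, $m/a<z<\varepsilon m$, and $\min\{x,y\}>m/8$.** We merge, at a charge of at most $\log a$. The witnesses lose probability at most $\max\{x,y\}$, and $E$ falls by at most $m$. By (2),
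$$u'-u\ \ge\ (1-\varepsilon)m-\frac{7m}8-\frac m{16}\ \ge\ \frac m{32}\ \ge\ \frac{\theta u}{96}.$$
With $\kappa=\log(1+\theta/96)$, inequality (4) gives $\Psi-\Psi'\ge\kappa(a+B-\frac12)$. The function $\log a-\kappa a$ is bounded above on $[1,\infty)$, so (5) holds once the absolute constant $B$ is large enough.

These cases are exhaustive. Initially $u=2^{-K}$ and $a=K+3$, and at the end $\Psi\ge0$. The terms $\log(d'/d)$ sum to at most $K$. Summing (5) bounds the total charge by
$$\tfrac12(K+3)^2+B(K+3)+BK\ \le\ \tfrac12(K+3+2B)^2 .\qquad∎$$

*Proof of Theorem 2.* We may assume $\rho(\mathcal R_T)=2^{-K}>0$. Let $D_t=F(\mathcal R_t)$ and $F_t=F(\mathcal O_t)$. The policy could have selected $\mathcal O_t$ in round $t$, so
$$\mathbb P[F_t\cap D_{t-1}]=\rho(\mathcal R_{t-1}\cup\mathcal O_t)\ge\mathbb P[D_t].$$
Applying (1) repeatedly to the groups of Lemma 3 gives
$$\delta\ \ge\ \prod_J\rho\Big(\bigcup_{t\in J}\mathcal O_t\Big)\ \ge\ 2^{-(K+C_0)^2/2}.$$
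Hence $K\ge\sqrt{2\log(1/\delta)}-C_0$, and we take $C=2^{C_0}$. ∎

When all costs are equal, Theorem 2 also holds for the ordinary greedy algorithm, which adds one best patch at a time. To see this, replace a round that can afford $n$ patches by $n$ rounds with the same offer, each affording one patch. This does not change $\delta$, and the greedy algorithm becomes the opportunistic policy.

### 3.3 Efficient Selection for Several Species

We now allow unequal costs and $k$ species, with risks $\rho_1,\dots,\rho_k$. Let $\delta_i$ be the least risk attainable by a clairvoyant who devotes the *entire* budget to species $i$. We assume that risks can be evaluated exactly, and measure efficiency by the number of evaluations.

The policy keeps a separate reserve for each species, with budget $b_t/k$ in round $t$, and protects the union of these reserves. Call an offered patch *light* if it costs at most $b_t/(2k)$, and *heavy* otherwise. For each species, the policy selects whichever of the following leaves the smaller risk:

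1. the best single offered patch;
2. the set built by repeatedly adding the light patch with the largest risk reduction per unit cost, until its cost is at least $b_t/(2k)$ or no light patch remains.

This rule is a variant of the modified greedy algorithm of Khuller, Moss, and Naor [1999].

**Theorem 4.** *Suppose each of the $k$ species satisfies (1), and each patch offered in round $t$ costs at most $b_t/k$. Then the policy is feasible, uses $O(k|\mathcal P_t|^2)$ risk evaluations in round $t$, and gives every species $i$ a final risk of at most*
$$2\exp\Big(-\sqrt{\ln(1/\delta_i)/(20k)}\Big).$$

For $k=1$ the cost condition is no restriction, since unaffordable patches can be discarded.

*Proof.* Both candidates cost at most $b_t/k$, and the evaluation count is immediate. Fix a species and drop its index. Let $\mathcal R_t$ be its separate reserve and $\mathcal O_t$ its clairvoyant's selections. Patches selected for other species can only lower its risk, so it suffices to bound $r=\rho(\mathcal R_T)$, which we may assume is positive. Define
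$$X(\mathcal R)=\rho(\mathcal R)-r/2,\qquad X_t=X(\mathcal R_t),\qquad w_t=\ln(X_{t-1}/X_t).$$
Then $\sum_tw_t\le A:=\ln(2/r)$ and $X_{t-1}-X_t\le w_tX_{t-1}$. The risk reduction
$$\Delta(\mathcal Q\mid\mathcal R)=\rho(\mathcal R)-\rho(\mathcal R\cup\mathcal Q)=\mathbb P[F(\mathcal R)\setminus F(\mathcal Q)]$$
is nonincreasing in $\mathcal R$ and subadditive in $\mathcal Q$.

**Prices.** Give $P\in\mathcal O_t$ the price $q(P)=w_t$ if it is heavy, and $q(P)=2kw_t\,c(P)/b_t$ if it is light. Extend $q$ additively to sets. Since $\mathcal O_t$ has at most $2k-1$ heavy patches,
$$q(\mathcal O_t)\le(4k-1)w_t. \tag{8}$$

There is a set $\mathcal S_t\supseteq\mathcal R_{t-1}$ with $X_t\le X(\mathcal S_t)\le X_{t-1}$ such that
$$\Delta(P\mid\mathcal S_t)\le q(P)\,X(\mathcal S_t)\qquad\text{for all light }P\in\mathcal O_t. \tag{9}$$
If the second candidate contains all light patches, take its union with $\mathcal R_{t-1}$. Otherwise, consider the steps that build this candidate. They never take $X$ below $X_t$, so their relative reductions of $X$ sum to at most $w_t$. Their costs sum to at least $b_t/(2k)$. Some step therefore has relative reduction per unit cost at most $2kw_t/b_t$. By the greedy rule, the reserve just before that step satisfies (9).

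It follows that every $\mathcal Q\subseteq\mathcal O_t$ satisfies
$$\Delta(\mathcal Q\mid\mathcal R_{t-1})\le\big(w_t+q(\mathcal Q)\big)X_{t-1}. \tag{10}$$
Indeed, each heavy patch contributes at most $X_{t-1}-X_t\le w_tX_{t-1}$, because of the first candidate. The light part $\mathcal L$ contributes at most $X_{t-1}-X(\mathcal S_t)+\Delta(\mathcal L\mid\mathcal S_t)$, which is at most $(w_t+q(\mathcal L))X_{t-1}$ by (9).

**Blocks.** List the clairvoyant's patches in order of their rounds. Cut the list into consecutive *blocks*, ending a block as soon as its own risk is at most $r/2$. This produces $N$ blocks and a possibly empty remainder with risk above $r/2$.

Every $P\in\mathcal O_t$ has $\rho(\{P\})\ge\rho(\mathcal R_{t-1}\cup\{P\})\ge\rho(\mathcal R_t)\ge r$. Splitting off the last patch of a block and using (1) shows that the block has risk at least $r^2/2$. Applying (1) again gives
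$$\delta\ge(r/2)^{2N+1}. \tag{11}$$

It remains to bound $N$. A block $\mathcal Q$ has risk at most $r/2$, so $X(\mathcal R)\le\Delta(\mathcal Q\mid\mathcal R)$ for every $\mathcal R$. Call a block *simple* if it consists of light patches from a single round $t$. Taking $\mathcal R=\mathcal S_t$ and using (9) shows that a simple block has $q(\mathcal Q)\ge1$.

Any other block spans an interval of rounds $[s,s']$. Put $W=\sum_{t=s}^{s'}w_t$. By (10),
$$e^{-W}X_{s-1}=X_{s'}\le\Delta(\mathcal Q\mid\mathcal R_{s'})\le\sum_{t=s}^{s'}\Delta(\mathcal Q\cap\mathcal O_t\mid\mathcal R_{t-1})\le\big(W+q(\mathcal Q)\big)X_{s-1}.$$
Since $e^{-W}\ge1-W$, we get $q(\mathcal Q)+2W\ge1$.

A given round lies in the spans of at most two blocks that span several rounds. It contains at most $2k-1$ further non-simple blocks, since each of those has a heavy patch. Summing over all blocks and using (8),
$$N\le(4k-1)A+2(2k+1)A=(8k+1)A.$$
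As $A\ge\ln2$, inequality (11) gives $\ln(1/\delta)\le(2N+1)A\le20kA^2$, which is the claim. ∎

## 4 Lower Bounds

### 4.1 Reserves on a River Network

We match Theorem 2 with a common-shock model of the type introduced by Marshall and Olkin [1967]. Patches lie on a branching river, and a spill destroys every population downstream of it.

**Theorem 5.** *For every $\delta\in(0,1)$ there are a monotone single-species model with unit costs, and a family of offer sequences with unit budgets, such that:*

1. *the clairvoyant risk is at most $\delta$ on every sequence;*
2. *every deterministic policy has risk at least $\varphi(\delta)/4$ on some sequence;*
3. *every randomized policy has expected risk at least $\varphi(\delta)^2/8$ on some fixed sequence.*

*Proof.* Let $n=\lceil\sqrt{2\log(1/\delta)}\rceil$. Place one initially occupied, single-parcel patch at each node of a complete binary tree of depth $n$. The horizon is one year. Each leaf independently has a spill with probability $1-\exp(-2^{-n})$. A patch becomes empty exactly when a leaf of its subtree has a spill. The model is monotone in the independent indicators that the leaves have no spill. A patch at depth $j$ has risk
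$$1-\exp(-2^{-j})\in[2^{-j-1},2^{-j}].$$

Each path $v_0,\dots,v_n$ from the root to a leaf defines a sequence of $n$ rounds, in which round $t$ offers the two children of $v_{t-1}$. The clairvoyant can select the sibling of $v_t$ in every round. These siblings have disjoint subtrees and so fail independently. Their joint risk is at most
$$\prod_{t=1}^n2^{-t}\le2^{-n^2/2}\le\delta.$$

In contrast, any reserve contained in the path is destroyed by a spill at $v_n$. Its risk is at least $2^{-n-1}\ge\varphi(\delta)/4$. Against a deterministic policy, let $v_t$ be the child it selects in round $t$, or either child if it selects nothing. This proves the second claim.

Against a randomized policy, choose the path uniformly at random. Given the past and the selection in round $t$, the node $v_t$ is uniform over the two offered children. Thus the whole reserve lies on the path with probability at least $2^{-n}$. The expected risk is at least $2^{-2n-1}\ge\varphi(\delta)^2/8$ on average over paths, and hence for some fixed path. ∎

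### 4.2 The Role of the Assumptions

Neither Condition (1) nor the cost condition in Theorem 4 can simply be dropped. Take two types of patch, with unit costs and budgets. Round 1 offers one patch of each type, and round 2 offers one new patch of a uniformly random type. A clairvoyant always obtains both types. Any policy misses a type with probability at least $1/2$.

First, let one type persist exactly when a fair coin shows heads, and the other exactly when it shows tails. The persistence probability is monotone and submodular, but (1) fails. Here $\delta=0$, while every policy has expected risk at least $1/4$.

Second, take two species, and let type $i$ sustain species $i$ with certainty and never the other. Condition (1) holds for both species, but a patch costs more than $b_t/2$. The clairvoyant saves both species, while every policy loses one with probability at least $1/2$.

## 5 Related Work

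**Conservation planning.** Closest to this paper is the work of Golovin et al. [2011], from which we take the model, the opportunistic policy and the clairvoyant benchmark. Their guarantee allows arbitrary environmental correlations, but its implied risk bound is never below $1/2$. Costello and Polasky [2004] study sequential site selection under the threat of development. Wagner, Ross, and Possingham [2007] and Albers et al. [2016] examine how shared catastrophes and spatially correlated threats affect the placement of reserves. Our concern is instead what such dependence implies about the value of foresight.

**Submodular optimization.** The factor $1/2$ for locally greedy selection is due to Fisher, Nemhauser, and Wolsey [1978], and Goundan and Schulz [2007] treat approximate selections. Kapralov, Post, and Vondrák [2013] show that efficient online algorithms cannot beat $1/2$ for welfare maximization with coverage valuations unless NP = RP. Better greedy ratios are known under bounded curvature (Conforti and Cornuéjols 1984) and for some random coverage instances (Balkanski, Chatzitheodorou, and Sentenac 2026). These results compare covered mass. We are not aware of an earlier bound on the uncovered mass that vanishes with its optimal value under positive dependence alone.

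**Reliability and correlated failures.** Association and its product inequalities are classical (Esary, Proschan, and Walkup 1967), and Proposition 1 is a routine application of them. Ghuge, Moondra, and Singh [2026] improve a greedy guarantee using conditional *negative* association. Their objective is the expected number of probes needed to find an active element among items known in advance.

## 6 Conclusion

We asked how safe a species can be made without knowing which land will become available. For one species in isolated patches with positively dependent extinctions, the optimal deterministic worst-case risk is $\Theta\big(2^{-\sqrt{2\log_2(1/\delta)}}\big)$, and opportunistic selection attains it. A square-root exponent is also attainable efficiently for $k$ species, when each patch costs at most a $1/k$ fraction of its round's budget.

These results describe the regime of small $\delta$, and the constant in our proof of Theorem 2 is far too large for numerical use. For randomized policies, the optimal worst-case risk lies between constant multiples of $\varphi(\delta)^2$ and $\varphi(\delta)$, and we leave the exact exponent open.
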